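# Multi-resolution FDR control at the nominal level with knockoff cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *knockoff cubes*, which are negative controls generated jointly for nested partitions of the genome. The KnockoffZoom method of Sesia et al. guarantees nested discoveries with false discovery rate (FDR) at most $q$ by running its filter at level $q/1.93$. With a knockoff cube, the filter can run at level $q$ and count only the negative controls inside blocks already discovered. It then controls the FDR conditionally on all coarser discoveries. A second version controls the FDR of the most specific findings without dividing $q$ among the resolutions. We construct exact cubes for every hidden Markov model. Finally, we determine the worst-case FDR of the original filter and show that it exceeds $q$ if the factor 1.93 is simply dropped.

## I. INTRODUCTION

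Linkage disequilibrium limits how finely an association study can locate a causal variant, and this limit varies along the genome. Sesia, Katsevich, Bates, Candès and Sabatti [1] therefore test conditional independence on $R$ nested partitions of the variants. Their method, KnockoffZoom, describes the genotypes by a hidden Markov model (HMM) and generates one set of group-knockoffs [2–5] per partition.

Separate analyses may report a block without reporting its parent. The multi-resolution filter in [1, Algorithm 1 and Proposition 1] excludes such "floating" findings. It has FDR at most $q$ at each resolution when run at level $q/1.93$, a constant inherited from the multilayer knockoff filter (MKF) [6]. Sesia et al. suspect that the constant can safely be dropped. They also note that their list of most specific findings has no guarantee.

The closest later work is by Gablenz and Sabatti [7], who use knockoff e-values [8]. Their e-MKF avoids the constant by setting each threshold from a tuning level before the resolutions are coordinated. If coordination then removes too many candidates, nothing is reported. Their KeLP controls the FDR of non-redundant findings by dividing the error budget among the resolutions in advance. Yu et al. [9] extend the first approach to other base procedures. All of these methods treat the dependence between resolutions as arbitrary. Yekutieli's hierarchical procedure [10] instead assumes independence between levels, which nested tests on the same data usually lack.

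We obtain this independence through the design of the knockoffs. Several ingredients are borrowed. Bates et al. [11] separate genomic regions by conditioning on latent states at their boundaries, and Huang and Janson [12] rotate separating sets using graph colourings. Multiple knockoffs [13] and their generation by repeated doubling [14] have been studied at a single resolution. Hiding signs from the analyst follows [15], and our FDR calculation adapts the leave-one-out argument of [16]. Our contribution is a symmetry that holds across resolutions, an exact sampler for it, and the guarantees that follow.

## II. RESULTS

### A. Knockoff cubes

A knockoff cube consists of $2^R$ genotype matrices indexed by $\{0,1\}^R$, one of which is real. Reflecting the $r$-th axis within any block at resolution $r$ preserves its distribution. We reflect every block according to a secret random bit and show the analyst the result. A test statistic is a weighted guess of a bit, and it is positive when the guess is right.

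The bits of all null blocks, at all resolutions, are independent of one another and of what the analyst sees (Lemma 1). Cubes can be sampled exactly for any HMM (Proposition 4), so the assumptions on the data are those of [1].

### B. Nested discoveries at the nominal level

Let $\mathcal C^r$ contain the blocks at resolution $r$ whose parent has been discovered, and let $\mathcal C^1$ contain all the coarsest blocks. The filter in [1] accepts a threshold $t$ for the statistics $W_g$ at resolution $r$ if

$$1+\#\{g: W_g\le -t\}\le \frac{q}{1.93}\,\#\{g\in\mathcal C^r: W_g\ge t\}.\tag{1}$$

With fair bits, ours accepts $t$ if

$$1+\#\{g\in\mathcal C^r: W_g\le -t\}\le q\,\#\{g\in\mathcal C^r: W_g\ge t\}.\tag{2}$$

Our main result, Proposition 1, shows that the false discovery proportion (FDP) of the resulting sets $\hat S^r$ satisfies

$$\mathbb E\big[\mathrm{FDP}(\hat S^r)\mid \hat S^1,\dots,\hat S^{r-1}\big]\le q,\qquad r=1,\dots,R.\tag{3}$$

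This holds in finite samples for any phenotype. The guesses may come from any algorithm that does not read the bits at the current or finer resolutions.

On the same statistics, our discoveries contain those of (1), even with the 1.93 removed. They also contain those of MKF, and those of e-MKF under every tuning. If the statistics are computed region by region, biased bits allow ordinary knockoff statistics to be used. The filter then recovers all but a vanishing fraction of the uncorrected discoveries at any lower level, when these are numerous. Both comparisons are made precise in Proposition 2.

### C. The most specific findings

Proposition 1 also covers candidates that mix resolutions and are chosen from the data. The filter reports the finest candidates that pass a common threshold, and this list has FDR at most $q$.

By comparison, KeLP requires $1+N_r\le q\,w_r|\hat S|$ at each resolution it uses. Here $N_r$ counts the negative statistics beyond the threshold, and the weights $w_r$ are fixed with $\sum_r w_r\le1$. A KeLP list involving all $R$ resolutions therefore has at least $R/q$ entries. Our filter needs no weights and pays the offset 1 only once, so the corresponding requirement is $1/q$.

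### D. Limits of separately generated knockoffs

Proposition 3 gives the exact worst-case FDR of every filter of the form (1), with any nondecreasing function of the negative count on the left. The expectation that [6] bounds by 1.93 is the sharp inflation factor as $q\to0$. A larger offset reduces the factor to $1+\varepsilon$, but no offset reduces it to 1. Rule (2) can have FDR arbitrarily close to 1 with the knockoffs of [1].

## III. DISCUSSION

The joint construction has costs. With fair bits, a regression at the coarsest resolution uses $2^Rp$ columns and must treat the finer orientations symmetrically, which may weaken its statistics. Biased bits need only $R+1$ matrices but increase the offset. The mean squared difference between genotypes and knockoffs may also be smaller than in [1], by a factor of at most 3 for any $R$ (Proposition 5).

We do not claim greater power than the genome-wide lasso of [1] on every dataset, and we report no experiments. Our counterexamples use adversarial statistics. They rule out a general theorem for the uncorrected filter, but do not show that it fails in typical applications.

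## ONLINE METHODS

### A. Blocks and hypotheses

The data are $n$ independent and identically distributed individuals. They have an $n\times p$ genotype matrix $X$, with entries in a finite set, and a phenotype vector $Y$. We fix $q\in(0,1)$ and partitions $\mathcal G^1,\dots,\mathcal G^R$ of $\{1,\dots,p\}$ into intervals, each refining the previous one.

A *block* $g$ is one of these intervals together with its resolution $r(g)$. The blocks form a forest, whose roots we call *regions*. Sets $S_r\subseteq\mathcal G^r$ are *nested* if every member of $S_r$ has its parent in $S_{r-1}$, for $r>1$. A member of a set of blocks is *minimal* if it has no descendant in the set. Minimal members are pairwise disjoint.

A block $g$ is *null* if an individual's phenotype is independent of the genotypes in $g$ given those outside $g$. Equivalently, the phenotype has the same conditional law at any two genotype vectors of positive probability that agree outside $g$. With $\mathcal H_0$ denoting the null blocks, $\mathrm{FDP}(S)=|S\cap\mathcal H_0|/\max(1,|S|)$.

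### B. Ordinary knockoffs and existing filters

A *group-knockoff* $\tilde X^r$ is independent of $Y$ given $X$, and the law of $(X,\tilde X^r)$ is preserved by swapping the two versions of any block in $\mathcal G^r$. A statistic $W^r=w^r(X,\tilde X^r,Y)$ is *ordinary* if such a swap changes the sign of that block's coordinate and nothing else. Given $|W^r|$, the signs of the nonzero null coordinates are then independent fair coins [3, 6].

Write $N_r(t)=\#\{g\in\mathcal G^r:W_g\le-t\}$. Nested sets $S'_r$ are *self-consistent at level $q$* if each nonempty $S'_r$ has a threshold $t_r>0$ with

$$W_g\ge t_r\ \text{ for all } g\in S'_r,\qquad 1+N_r(t_r)\le q|S'_r|.$$

The filter of [1], with or without its factor, and the knockoff+ version of MKF satisfy this by definition. So does e-MKF: its nonzero e-values equal $|\mathcal G^r|/(1+N_r(t_r))$, and those it selects are at least $|\mathcal G^r|/(q|S'_r|)$.

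# Supplementary Material

## S1. METHODS

### A. Exchangeability across resolutions

Let $A=(A(a))_{a\in\{0,1\}^R}$ be an array of $n\times p$ matrices with columns $A_j(a)$. Let $e_r$ be the $r$-th unit vector and $\oplus$ addition modulo 2. The *flip* $\tau_g$ replaces $A_j(a)$ by $A_j(a\oplus e_{r(g)})$ for all $a$ and all $j\in g$. Flips are commuting involutions.

**Definition 1 (Knockoff cube).** *The array $A$ is a knockoff cube if $A(0)=X$, $A$ is independent of $Y$ given $X$, and $\tau_gA\overset d=A$ for every block $g$.*

In particular, each $A(e_r)$ is a group-knockoff for $\mathcal G^r$.

Fix $\pi\in(0,1/2]$ and put $\rho=(1-\pi)/\pi$. Draw independent bits $B_g\sim\mathrm{Bernoulli}(\pi)$, independently of $(A,Y)$. The *masked cube* is $M=\tau_BA$, where $\tau_B$ applies every flip with $B_g=1$.

**Lemma 1.** *For each null block $g$, the bit $B_g$ is independent of $(M,Y,(B_h)_{h\ne g})$.*

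### B. Filtering within and across resolutions

For a fixed set $c$ of blocks, let $\mathcal F_c=\sigma(M,Y,(B_h)_{h\notin c})$.

**Definition 2 (Blind candidates).** *A random set $\mathcal C$ of blocks with real scores $(\Delta_g)_{g\in\mathcal C}$ is blind if, for every $c$, the variables $\mathbb 1[\mathcal C=c]$ and $\mathbb 1[\mathcal C=c]\Delta_g$, $g\in c$, are $\mathcal F_c$-measurable.*

For example, the analyst may inspect $(M,Y)$, uncover bits one at a time in any adaptive order, and then nominate and score blocks whose bits are still hidden. A positive score is a guess that $B_g=0$.

**Algorithm 1 (Cube filter).** Input: blind candidates $(\mathcal C,\Delta)$.

1. Set $W_g=(-1)^{B_g}\Delta_g$ for $g\in\mathcal C$, and $\mathcal W=\{|W_g|:g\in\mathcal C\}\setminus\{0\}$.
2. Let $N(t)=\#\{g\in\mathcal C:W_g\le-t\}$. Let $\omega(t)$ count the minimal members of $\{g\in\mathcal C:|W_g|\ge t\}$.
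3. With $\min\emptyset=\infty$, compute
$$T=\min\{t\in\mathcal W:\ \rho\,(1+N(t))\le q\,(\omega(t)-N(t))\}.$$
4. Report the set $\hat S$ of minimal members of $\{g\in\mathcal C:W_g\ge T\}$.

For disjoint candidates, $\omega(t)-N(t)$ is the number with $W_g\ge t$. The rule is then Selective SeqStep+ [2], which is (2) when $\pi=1/2$.

The *top-down filter* applies Algorithm 1 for $r=1,\dots,R$. It takes $\mathcal C^1=\mathcal G^1$ and lets $\mathcal C^r$ be the children of the previous output $\hat S^{r-1}$. Its scores $\Delta^r$ are arbitrary functions of $(M,Y,B^{<r})$, where $B^{<r}$ collects the bits at resolutions $1,\dots,r-1$.

**Proposition 1.** *Let $A$ be a knockoff cube.*

*(a) For any blind candidates, Algorithm 1 reports disjoint blocks and $\mathbb E[\mathrm{FDP}(\hat S)\mid\mathcal C]\le q$.*

*(b) The top-down discoveries are nested and $\mathbb E[\mathrm{FDP}(\hat S^r)\mid M,Y,B^{<r}]\le q$ for every $r$. In particular, (3) holds.*

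*Proof.* Work on $\{\mathcal C=c\}$, conditionally on $\mathcal F_c$. The scores, the set $\mathcal W$ and the function $\omega$ are then fixed. A minimal member of $\{|W_g|\ge T\}$ with a positive statistic belongs to $\hat S$. Hence $|\hat S|\ge\omega(T)-N(T)\ge\rho(1+N(T))/q$ whenever $T<\infty$, and

$$\mathrm{FDP}(\hat S)\le\frac q\rho\sum_{g\in c\cap\mathcal H_0}\frac{\mathbb 1[W_g\ge T]}{1+N(T)}.\tag{S1}$$

Compute $T_g$ and $N_g$ like $T$ and $N$, after replacing $W_g$ by $|W_g|$. Put

$$\xi_g=\frac{\mathbb 1[|W_g|\ge T_g]}{1+N_g(T_g)}.$$

The summand in (S1) equals $\mathbb 1[W_g>0]\,\xi_g$, and $\xi_g$ does not depend on $B_g$. If $g$ is null and $\Delta_g\ne0$, Lemma 1 shows that the two signs of $W_g$ have probabilities $\pi$ and $1-\pi$, in some order, given the other bits. Therefore

$$\mathbb E\big[\mathbb 1[W_g>0]\,\xi_g\big]\le\rho\,\mathbb E\big[\mathbb 1[W_g<0]\,\xi_g\big].$$

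It remains to show that $\sum_{g:W_g<0}\xi_g\le1$. Suppose $W_g<0$ and $\xi_g>0$, so that $T_g\le|W_g|$. For all $t\le|W_g|$ we have $N_g(t)=N(t)-1$. Thus $T_g$ equals

$$T'=\min\{t\in\mathcal W:\ \rho N(t)\le q(\omega(t)-N(t)+1)\},$$

which does not depend on $g$. It follows that $\xi_g=1/N(T')$ and $W_g\le-T'$. There are at most $N(T')$ such blocks, so the sum is at most 1.

We have proved that $\mathbb E[\mathrm{FDP}(\hat S)\mid\mathcal F_c]\le q$ on $\{\mathcal C=c\}$, which gives (a). For (b), induction shows that $\hat S^1,\dots,\hat S^{r-1}$ and $\mathcal C^r$ are functions of $(M,Y,B^{<r})$. This triple is $\mathcal F_c$-measurable for every $c\subseteq\mathcal G^r$. The candidates are therefore blind, and the tower property completes the proof. □

For overlapping candidates, the count $\omega(t)-N(t)$ loses little. If $s(t)$ blocks would be reported at threshold $t$, each of them is, or is an ancestor of, a different block counted by $\omega(t)$. So $\omega(t)\ge s(t)$. With fair bits, every $t\in\mathcal W$ satisfying $1+(1+q)N(t)\le q\,s(t)$ is therefore accepted.

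### C. Comparison with existing filters

Call $w^r(A,Y)$ a *cube statistic* if a flip at resolution $r$ changes the sign of that block's coordinate only, and finer flips have no effect.

For example, fit the lasso to the columns $A_j(a)$ with $a_1=\dots=a_{r-1}=0$, taking the solution of least Euclidean norm. Then set

$$w^r_g=\sum_{j\in g}\sum_a(-1)^{a_r}|\hat\beta_{j,a}|.$$

For $r=R$ this is the statistic of [1].

Call an ordinary statistic *local* if its coordinate $g$ uses only $Y$ and the columns in the region containing $g$. Let $d$ be the largest number of blocks, of all resolutions, in a region.

**Proposition 2.** *(a) Let $\pi=1/2$. For any cube statistics there are top-down scores giving $W_g=w^r_g(A,Y)$. The discoveries then contain every family that is self-consistent at level $q$ for these statistics.*

*(b) Let $w^r$ be ordinary local statistics, and fix $\varepsilon\in(0,1)$ and $\ell\ge4/d$. Run the top-down filter with*

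$$\pi=(d\ell)^{-1/2},\qquad\Delta^r_g=\max\{0,\,w^r_g(M(0),M(e_r),Y)\}.$$

*Let $(S'_r,t_r)$ be determined by $(A,Y)$ and self-consistent at level $(1-\varepsilon)q$ for the statistics $w^r(X,A(e_r),Y)$. For each nonempty $S'_r$, suppose that at most $\ell$ blocks in $\mathcal G^r$ have $\Delta^r_g\ge t_r$ for some value of the bits; this always holds for $\ell\ge p$. Then*

$$\mathbb P\Big[|\hat S^r\cap S'_r|\ge(1-\varepsilon)|S'_r|\ \ \forall r\ \Big|\ A,Y\Big]\ge1-\frac{44\sqrt{d\ell}}{\varepsilon^2q}\sum_{r:S'_r\ne\emptyset}\frac1{|S'_r|}.$$

### D. The worst case for separate knockoffs

Let $f:\{0,1,\dots\}\to(0,\infty)$ be nondecreasing. The *$f$-filter* works from coarse to fine with ordinary statistics. It selects $\{g\in\mathcal C^r:W_g\ge t\}$ for the smallest nonzero $t\in\{|W_g|:g\in\mathcal G^r\}$ such that

$$f(N_r(t))\le q\,\#\{g\in\mathcal C^r:W_g\ge t\}.$$

The filter of [1] has $f(x)=1.93(1+x)$. Let $\Gamma_k$ count the heads before the $k$-th tail in fair coin tossing, and define

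$$\Phi(f,q)=\mathbb E\sup_{x\ge0}\min\Big\{1,\frac{\Gamma_{x+1}}{\lceil f(x)/q\rceil}\Big\},\qquad\kappa=\mathbb E\sup_{k\ge1}\frac{\Gamma_k}k.$$

Katsevich and Sabatti [6] prove that $\kappa\le1.93$.

**Proposition 3.** *(a) The supremum of the FDR of the $f$-filter, over all data distributions, resolutions, group-knockoffs and ordinary statistics, equals $\Phi(f,q)$. For $f(x)=1+x$, we have $\Phi(f,q)/q\to\kappa$ as $q\to0$.*

*(b) If $f(x)=(1+\varepsilon)\big(x+1/(\varepsilon\ln2)\big)$ with $\varepsilon>0$, then $\Phi(f,q)\le q$.*

*(c) Restrict the supremum to $R=2$ and to HMM knockoffs drawn independently at the two resolutions by [1, Algorithm 3].*

- *It exceeds $q$ whenever $\limsup_{x\to\infty}f(x)/x\le1$.*
- *For $f(x)=1+x$, it is at least $(5/4-o(1))q$ as $q\to0$.*
- *If $N_r$ counts only blocks in $\mathcal C^r$, it equals 1 for every $f$.*

Part (b) is a short consequence of the exponential supermartingale method of [17].

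## S2. ALGORITHMS FOR CUBE GENERATION

### A. Hidden Markov models

We describe the construction for one individual; different individuals are processed independently. Let $Z_1,\dots,Z_p$ be the latent chain, with constant dummy states $Z_0$ and $Z_{p+1}$. Given $Z$, the alleles are independent, and the law of $X_j$ depends only on $Z_j$.

Boundary $i$ lies between sites $i$ and $i+1$. We give the block boundaries three colours so that the two boundaries of every block differ. At resolution 1, alternate two colours. When a block is subdivided, colour the new boundaries from left to right, avoiding the colours of the preceding boundary and of the parent's right boundary.

Given a colour $\lambda$, the *anchor* of boundary $i$ is site $i$ if that boundary has colour $\lambda$, and site $i+1$ otherwise. A *redraw at resolution $r$* keeps the latent states at the anchors of the boundaries of $\mathcal G^r$. It resamples all other latent states, and all alleles, from their conditional law given the kept states.

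**Algorithm 2 (Knockoff cube for an HMM).**

1. Draw $\lambda$ uniformly from the three colours, and draw $Z$ from its posterior given $X$. Set $D(\emptyset)=(Z,X)$.
2. For $r=1,\dots,R$ and each $a\in\{0,1\}^{r-1}$, set $D(a,0)=D(a)$ and let $D(a,1)$ be an independent redraw of $D(a)$ at resolution $r$.
3. For $a\in\{0,1\}^R$, let $A(a)$ be the alleles of $D(a)$.

**Proposition 4.** *Algorithm 2 generates a knockoff cube.*

The next result shows that the extra symmetry does not force the knockoffs to approach $X$ as $R$ grows.

**Proposition 5.** *For a real function $\varphi$ of one individual's alleles in $g\in\mathcal G^r$, put*

$$\sigma_{\rm em}^2=\mathbb E\,\mathrm{Var}(\varphi(X_g)\mid Z),\qquad\sigma_{\rm lat}^2=\mathbb E\,\mathrm{Var}\big(\mathbb E[\varphi(X_g)\mid Z]\,\big|\,Z_{-g}\big).$$

*If $A$ comes from Algorithm 2 and $\tilde X^r$ from [1, Algorithm 3], then*

$$\tfrac12\mathbb E\big[\varphi(X_g)-\varphi(A_g(e_r))\big]^2\ge\sigma_{\rm em}^2+\tfrac13\sigma_{\rm lat}^2,\qquad\tfrac12\mathbb E\big[\varphi(X_g)-\varphi(\tilde X^r_g)\big]^2\le\sigma_{\rm em}^2+\sigma_{\rm lat}^2.$$

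### B. Efficient sampling for phased haplotypes

The Li-and-Stephens model used in [1] has binary alleles, $K$ latent states and transitions

$$Q_j(k\mid l)=(1-b_j)\alpha_{j,k}+b_j\mathbb 1[k=l].$$

Here each $\alpha_j$ is a probability vector and $b_1=0$. Generating knockoffs at all resolutions as in [1] takes $O(RpK)$ operations per haplotype.

**Proposition 6.** *After $O(RpK)$ preprocessing shared by all haplotypes, Algorithm 2 takes $O(p(K+2^R))$ operations per haplotype. The $R+1$ sequences $M(0),M(e_1),\dots,M(e_R)$ used in Proposition 2(b) can be generated in $O(p(K+R^2))$ operations.*

## S3. MATHEMATICAL PROOFS

*Proof of Lemma 1.* For a bit vector $\beta$, an array $m$ with $\mathbb P[A=m]>0$ and a measurable set $E$, Definition 1 gives

$$\mathbb P[B=\beta,M=m,Y\in E]=\mathbb P[B=\beta]\;\mathbb P[A=m]\;\mathbb P[Y\in E\mid X=(\tau_\beta m)(0)].$$

By flip invariance, every matrix $(\tau_\beta m)(0)$ is a value of $X$ with positive probability. Changing $\beta_g$ alters it only in the columns of $g$. Since $g$ is null and the individuals are independent, the last factor does not depend on $\beta_g$. Thus $\beta_g$ enters the right-hand side only through the factor $\mathbb P[B_g=\beta_g]$. □

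*Proof of Proposition 2.* Suppose that $t>0$ satisfies the inequality defining $T$. Raising $t$ to the nearest element of $\mathcal W$ changes no count. So the top-down filter selects every candidate with $W_g\ge t$. We use this in both parts.

(a) Undo the flips $B^{<r}$ in $M$, and apply $w^r$ to obtain $\Delta^r$. Then $\Delta^r_g=(-1)^{B_g}w^r_g(A,Y)$, as required.

Assume inductively that $S'_r\subseteq\mathcal C^r$, and that $S'_r$ is nonempty. At threshold $t_r$ there are at most $N_r(t_r)$ negative candidates and at least $|S'_r|$ positive ones. Hence (2) holds and $S'_r\subseteq\hat S^r$. This implies $S'_{r+1}\subseteq\mathcal C^{r+1}$.

(b) Condition on $(A,Y)$. Write $W$ for the ordinary statistics and $W^*$ for those formed by Algorithm 1. Fix $r$ with $k=|S'_r|>0$, and put $\mu=\pi qk$. We may assume $\varepsilon\mu\ge6$, since otherwise the claimed bound is trivial.

Let $S''_r$ contain the members of $S'_r$ whose region has all its bits equal to zero. These sets are nested, and locality gives $W^*_g=W_g\ge t_r$ on $S''_r$. Since $k\le\ell$, we have $\pi d=1/(\pi\ell)\le1/\mu$. Markov's inequality yields

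$$\mathbb P\big[|S''_r|<(1-\varepsilon/2)k\big]\le2\pi d/\varepsilon\le2/(\varepsilon\mu).$$

A block with $W^*_g\le-t_r$ has $B_g=1$ and $\Delta^r_g\ge t_r$. If $B_g$ is the only nonzero bit in its region, locality and antisymmetry give $W_g\le-t_r$. The number of negative candidates is therefore at most $H+J$, where $H\sim\mathrm{Binomial}(N_r(t_r),\pi)$ and $J$ counts the blocks with $B_g=1$, $\Delta^r_g\ge t_r$ and a second nonzero bit in their region.

We have $\mathrm{Var}\,H\le\mathbb EH\le(1-\varepsilon)\mu$ and $\mathbb EJ\le\pi^2d\ell=1$. By the inequalities of Chebyshev and Markov,

$$\mathbb P\big[H>(1-\varepsilon)\mu+\varepsilon\mu/6\big]\le\frac{36}{\varepsilon^2\mu},\qquad\mathbb P[J>\varepsilon\mu/6]\le\frac6{\varepsilon\mu}.$$

The three exceptional events have total probability at most $44/(\varepsilon^2\mu)$. Outside them,

$$\rho(1+H+J)\le(1-\varepsilon/2)\mu/\pi\le q|S''_r|.$$

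If this holds at every resolution with $S'_r\ne\emptyset$, the induction in (a) gives $S''_r\subseteq\hat S^r$ for all $r$. A union bound finishes the proof. □

*Proof of Proposition 3.*

*Upper bound in (a).* Order the nonzero null statistics at resolution $r$ by decreasing magnitude, breaking ties by index. Extend their signs to an infinite fair coin sequence, with heads for positive signs.

Suppose the selection is nonempty, with threshold $t$, and that $x$ null statistics are at most $-t$. Then at most $\Gamma_{x+1}$ nulls are selected. Since $f$ is nondecreasing, at least $\lceil f(x)/q\rceil$ blocks are selected. Hence the FDR is at most $\Phi(f,q)$.

For $f(x)=1+x$ we have $\Phi/q\le\kappa$. Fatou's lemma gives $\liminf_{q\to0}\Phi/q\ge\kappa$.

*Part (b).* Let $\gamma=1/(\varepsilon\ln2)$ and $y>1$. We first check that

$$2^{-y}+2^{-1/y}\le1.\tag{S2}$$

With $u=2^{-y}$, this says $\ln u\,\ln(1-u)\le(\ln2)^2$. The derivative of the left side is $\chi(1-u)-\chi(u)$, where $\chi(u)=-\ln(1-u)/u$ is increasing. The maximum is thus at $u=1/2$, which proves (S2).

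Let $H_i$ and $T_i$ count heads and tails in the first $i$ tosses. By (S2), $2^{(1-1/y)(H_i-yT_i)}$ is a nonnegative supermartingale starting at 1. Ville's inequality gives

$$\mathbb P[\exists i:\ H_i\ge y(T_i+\gamma)]\le2^{-\gamma(y-1)}.$$

Integrating over $y$ shows that $\mathbb E\sup_x\Gamma_{x+1}/(x+\gamma)\le1+\varepsilon$. Hence $\Phi\le q$.

*A family of examples.* Let all alleles be independent $\mathrm{Bernoulli}(1/2)$ variables. This is an HMM with one latent state, for which [1, Algorithm 3] returns an independent copy of $X$. The fine blocks are single sites. Each coarse block is a pair consisting of a *marker* and a *target*. All markers and $\nu$ targets are causal, and the other $m$ targets are null. Set $Y=\sum_{j\text{ causal}}2^jX_j$, so that every causal column can be decoded from $Y$.

For a causal site $j$, let $o_j$ be the indicator that the first version of column $j$ equals the decoded column, minus the same indicator for the second version. It changes sign under a swap at $j$. With probability at least $1-2p2^{-n}$, all $o_j$ equal 1 at both resolutions. We let $n\to\infty$ first and work on this event.

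Let $x_i$ be the first individual's allele at the $i$-th null target, and $\tilde x_i$ its counterpart in $\tilde X^2$. Define the fine statistics as

- $0$ for a marker;
- $(m+1)o_j$ for a causal target $j$;
- $(m+1-i)(x_i-\tilde x_i)$ for the $i$-th null target.

Let $C$ be any set of pairs determined by $(X,\tilde X^1)$. The coarse statistic uses the signs $o_j$ of the markers to undo any swaps, computes $C$, and returns $o_j\mathbb 1[g\in C]$ for the pair $g$ with marker $j$. It returns zero everywhere if some marker has $o_j=0$. Both statistics are ordinary, and the coarse selection equals $C$ whenever $|C|\ge f(0)/q$.

*Lower bound in (a).* Take $\tilde X^1=\tilde X^2$, so that $C$ may depend on the fine statistics. Write $s_x=\lceil f(x)/q\rceil$, fix $x_0$ and take $\nu\ge s_{x_0}$. As $m\to\infty$, more than $x_0$ null statistics are negative with probability tending to 1.

On that event, choose $x\le x_0$ to maximize $\min\{1,\Gamma_{x+1}/s_x\}$. Let $C$ contain the pairs of the first $\min\{\Gamma_{x+1},s_x\}$ positive null targets, and enough pairs with causal targets to make $|C|=s_x$. The smallest statistic among these targets is an accepted threshold, because at most $x$ negative statistics have larger magnitude. Exactly these $s_x$ targets are selected, so the FDP equals the chosen maximum. Letting $m\to\infty$ and then $x_0\to\infty$ gives $\Phi(f,q)$.

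*Part (c).* The two knockoff matrices are now independent, and $C$ will depend only on $X$. Assume $\limsup f(x)/x\le1$. Fix $q'\in(0,q)$, put $m=\lfloor4q'\nu/(1-q')\rfloor$ and let $\nu\to\infty$.

The numbers of positive and of negative null statistics are both $m/4+o_P(m)$. If $C$ contains all pairs, the lowest threshold is therefore accepted with probability tending to 1, and the FDP tends to $q'$ in probability. This remains true conditionally on any fixed number of the $x_i$.

For the first claim, choose $m_0$ with $\eta=\mathbb P[\mathrm{Binomial}(m_0,1/2)\ge f(0)/q]>q$. If $x_1=\dots=x_{m_0}=1$, let $C$ contain just these $m_0$ pairs. Otherwise let $C$ contain all pairs. In the first case none of the first $m_0$ null statistics is negative, and the FDP equals 1 with probability at least $\eta$. The limiting FDR is at least $2^{-m_0}\eta+(1-2^{-m_0})q'$. This exceeds $q$ when $q'$ is close to $q$.

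For the second claim, put $s=\lceil1/q\rceil$. If $x_1=1$, let $C$ contain all pairs with null targets and $s$ pairs with causal targets. Otherwise let $C$ contain all pairs. In the first case the FDP is at least $V/(s+V)$, where $V$ counts the positive null targets before the first negative one.

Given $x_1=1$, the law of $V$ tends to that of $V_\infty=\Gamma_1+\mathrm{Bernoulli}(1/2)$, with independent summands. The supremum of the FDR is thus at least

$$\frac q2+\frac12\,\mathbb E\frac{V_\infty}{s+V_\infty}.$$

Since $\mathbb EV_\infty=3/2$, dominated convergence shows that this is $(5/4-o(1))q$.

For the third claim, let $f$ be arbitrary and let $C$ contain the pairs of the null targets with $x_i=1$. No fine candidate is negative, and about $m/4$ are positive. As $m\to\infty$, the FDP equals 1 with probability tending to 1. □

*Proof of Proposition 4.* By construction $A(0)=X$, and the algorithm does not use $Y$. It suffices to prove flip invariance for one individual and fixed $\lambda$.

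Write $D_g(a)$ for the latent states and alleles of $D(a)$ in block $g$, and $U_g(a)$ for its latent states at the two anchors of $g$. Each block lies between its own anchors, endpoints included. By the Markov property, the pieces of an HMM sequence in the blocks of $\mathcal G^r$ are independent given the states at the anchors of $\mathcal G^r$. The piece in $g$ has a law $P_g(\cdot\mid U_g)$ that depends only on its own two anchor states.

We show by induction that, after step $r$, the following hold.

1. Given all $U_g(a)$ with $g\in\mathcal G^r$ and $a\in\{0,1\}^{r-1}$, the pieces $D_g(a,0)$ and $D_g(a,1)$ are mutually independent with laws $P_g(\cdot\mid U_g(a))$.
2. The law of the array $D$ is invariant under every flip at resolution at most $r$.

Before step $r$, the pieces $D_g(a)$ are conditionally independent with these laws. For $r=1$ this holds because $(Z,X)$ has the HMM law. For $r>1$, start from statement 1 at step $r-1$. The anchor of a new boundary lies inside the parent block that it divides. Conditioning on the new anchor states thus keeps the parent pieces independent, and the Markov property splits each of them as required. Step $r$ adds a conditionally independent copy of every piece, which proves statement 1.

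Statement 1 gives invariance under flips at resolution $r$. For a block $g$ at resolution $s<r$, it is enough to show that step $r$ commutes in law with $\tau_g$.

The sequences $D(a)$ and $D(a\oplus e_s)$ descend from the same sequence present before step $s$. They agree at all anchors of $\mathcal G^s$, because steps $s,s+1,\dots$ never change those states. In particular, they agree at the two anchors of $g$. Any other boundary has its two adjacent sites both inside $g$ or both outside $g$.

Consequently, for $h\in\mathcal G^r$, the flip $\tau_g$ replaces $U_h(a)$ by $U_h(a\oplus e_s)$ if $h\subseteq g$, and leaves it unchanged otherwise. Step $r$ draws the new pieces independently from $P_h(\cdot\mid U_h(a))$. Flipping before or after this step therefore gives the same law, which proves statement 2. Taking $r=R$ and discarding the latent states completes the proof. □

*Proof of Proposition 5.* Put $\psi=\mathbb E[\varphi(X_g)\mid Z]$, a function of $Z_g$. Given $(\lambda,U_g)$, the vectors $X_g$ and $A_g(e_r)$ are independent and identically distributed. The left side of the first inequality therefore equals

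$$\mathbb E\,\mathrm{Var}(\varphi(X_g)\mid\lambda,U_g)=\sigma_{\rm em}^2+\mathbb E\,\mathrm{Var}(\psi\mid\lambda,U_g).$$

With probability $1/3$, independently of $(Z,X)$, the colour $\lambda$ is that of the left boundary of $g$. It then differs from the colour of the right boundary, so the anchors are the two sites immediately outside $g$. On this event, $Z_g$ has the same conditional law given $U_g$ as given $Z_{-g}$. This proves the first inequality.

The sampler in [1] draws $\tilde Z_g$ as a conditionally independent copy of $Z_g$, given the collection $\mathcal V$ of $Z_{-g}$ and the earlier latent knockoffs. Alleles are emitted independently given the latent states. The left side of the second inequality is thus $\sigma_{\rm em}^2+\mathbb E\,\mathrm{Var}(\psi\mid\mathcal V)$. Since $\mathcal V$ includes $Z_{-g}$, the last term is at most $\sigma_{\rm lat}^2$. □

*Proof of Proposition 6.* Posterior sampling of $Z$ costs $O(pK)$ [1, Section S2 D] and is needed only once.

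Fix a resolution and a colour, and let $s$ be the first anchor to the right of site $j$. As in [1], products of the transition matrices keep the form

$$\mathbb P[Z_s=z\mid Z_j=k]=v_{j,z}+u_j\mathbb 1[k=z].$$

Starting from $u_s=1$ and $v_{s,z}=0$, the coefficients satisfy

$$u_j=b_{j+1}u_{j+1},\qquad v_{j,z}=v_{j+1,z}+u_{j+1}(1-b_{j+1})\alpha_{j+1,z}.$$

For the dummy anchor $s=p+1$, take $u_j=0$ and $v_{j,z}=1$. Tabulating these for all resolutions and colours costs $O(RpK)$. Alias tables [18], which allow a draw from $\alpha_j$ in constant time, cost another $O(pK)$.

In a redraw, given $Z_{j-1}=l$ and $Z_s=z$, the state at a non-anchor site $j$ has probability proportional to $Q_j(k\mid l)(v_{j,z}+u_j\mathbb 1[k=z])$. This is a mixture of $\alpha_j$, a point mass at $z$ and a point mass at $l$. The weights are proportional to

$$(1-b_j)v_{j,z},\qquad(1-b_j)\alpha_{j,z}u_j,\qquad b_j\big(v_{j,z}+u_j\mathbb 1[l=z]\big).$$

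Each site therefore takes constant time. Algorithm 2 makes $2^R-1$ redraws, which proves the first claim.

For the second claim, draw $B$ first. Redrawing a piece requires only its two anchor states. These are determined by the parent piece and the parent's anchor states. Pieces can thus be generated when first needed and stored for reuse. Any one sequence $M(a)$ requires at most $R$ redraws of each site, so $R+1$ sequences cost $O(R^2p)$. □
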